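\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}[lem]{Definition}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\newcommand{\pr}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\dr}[3]{\mathrm{D}_{#1}\left(#2\middle\|#3\right)}
\newcommand{\leak}{\mathsf{Leak}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}

\title{Concentrated Differential Privacy on Dependent Data:\\Tree Decompositions, Brambles, and Tight Information Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Bun and Steinke showed that a $\rho$-zCDP mechanism reveals at most $\rho n$ nats about $n$ independent records, and at most $\rho n^2$ nats about arbitrary ones. We ask what happens in between, when the records have a given dependency graph. We prove that the information revealed is at most $\rho$ times the sum of the squared bag sizes in any tree decomposition of the graph. For fixed $\rho$, this bound is tight up to a constant factor on every graph of bounded degree and every graph excluding a fixed minor. In particular, the worst case is $\Theta(\rho n\log n)$ on the square grid, $\Theta(\rho n^{4/3})$ on the cubic grid, and $\Theta(\rho n^2)$ on some graphs of degree three. We also give tight bounds under limited independence, and show that McDiarmid's inequality does not extend to dependency graphs of bounded degree.
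\end{abstract}

{\small\tableofcontents}

\section{Introduction}

Concentrated differential privacy was introduced by Dwork and Rothblum \cite{DR16}. We use the formulation of Bun and Steinke \cite{BS16}: a mechanism $M:\X^n\to\Y$ is \emph{$\rho$-zCDP} if $\dr{\alpha}{M(x)}{M(x')}\le\rho\alpha$ for every $\alpha>1$ and all datasets $x,x'$ that differ in one record. Here $\mathrm{D}_\alpha$ is the R\'enyi divergence.

The lower bounds of \cite{BS16} rest on three estimates for the mutual information between a random dataset $X$ and the output of such a mechanism:
\begin{equation}\label{eqn:BS}
I(X;M(X))\le
\begin{cases}
\rho n^2 & \text{for every } X,\\
\rho n & \text{if the records are independent},\\
\rho m\ell^2 & \text{if they form $m$ independent blocks of size $\ell$}.
\end{cases}
\end{equation}
Thus independence is worth a factor of $n$. Pure differential privacy behaves differently, since there the bound is linear in $n$ for every $X$ \cite{MMPRTV10}.

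Records collected over a map or a social network do not split into independent blocks, although each record may interact with only a few others. One might expect the linear bound to survive. It does survive when the records are functions of independent seeds, each record reads $O(1)$ seeds, and each seed is read by $O(1)$ records. In that case group privacy makes $M$ an $O(\rho)$-zCDP function of $O(n)$ independent seeds. We show that local dependence alone is not enough, and we identify the graph parameter that governs the answer.

\subsection{The Question: Leakage under a Dependency Graph}

We use the usual notion of local dependence from probability theory (see, e.g., \cite{Janson04}). Write $X_U$ for the records indexed by $U\subseteq[n]$, and $X_{-U}$ for the remaining records.

\begin{defn}[Leakage of a Graph]
Let $G$ be a graph on $[n]$. A random dataset $X\in\X^n$ is \emph{$G$-dependent} if $X_U$ and $X_{U'}$ are independent whenever $U$ and $U'$ are disjoint and no edge joins them. Define
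$$\leak_\rho(G)=\sup I(X;M(X)),$$
where the supremum is over finite universes $\X$, $G$-dependent datasets $X\in\X^n$, and $\rho$-zCDP mechanisms $M$ on $\X^n$.
\end{defn}

The three cases of \eqref{eqn:BS} are the complete graph, the empty graph, and a disjoint union of cliques. Our question is: \emph{what is $\leak_\rho(G)$ for other graphs?}

Recall that a \emph{tree decomposition} of $G$ is a tree whose nodes $t$ carry \emph{bags} $B_t\subseteq[n]$, such that every edge of $G$ lies in a bag and the bags containing any given vertex form a nonempty subtree. Define
$$w(G)=\min\max_t|B_t| \qquad\text{and}\qquad \tau(G)=\min\sum_t|B_t|^2,$$
where both minima are over tree decompositions. So $w(G)$ is the treewidth plus one, and $\tau(G)$ is the quadratic case of the tree costs studied by Bodlaender and Fomin \cite{BF05}.

Throughout, logarithms are natural, and $c,C>0$ are universal constants whose values may change from line to line.

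\subsection{Results}

\subsubsection{From Blocks to Bags}

The blocks in \eqref{eqn:BS} may overlap, provided that they do so in the pattern of a tree.

\begin{thm}\label{thm:upper}
For every graph $G$ and every $\rho>0$, we have $\leak_\rho(G)\le\rho\cdot\tau(G)$.
\end{thm}

This contains all three cases of \eqref{eqn:BS}, with the same constants.

\subsubsection{Tightness}

Our main result is a converse that holds graph by graph. Let $N(U)$ be the set of vertices outside $U$ that have a neighbour in $U$. For $\kappa\ge1$, call $G$ \emph{$\kappa$-sparse} if
$$\sum_{i=1}^b|N(U_i)\cap Z|\le\kappa\,(|Z|+b)$$
for every vertex set $Z$ and all disjoint connected sets $U_1,\dots,U_b$ outside $Z$. Graphs of maximum degree $\Delta\ge1$ are $\Delta$-sparse. The left side counts the edges of a bipartite minor of $G$. Hence planar graphs are $2$-sparse, and graphs excluding a fixed minor are $O(1)$-sparse \cite{Mader67}.

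\begin{thm}\label{thm:main}
For every $\kappa$-sparse graph $G$ and every $\rho>0$,
$$\frac{c}{\kappa^2\log(2+1/\rho)}\cdot\rho\,\tau(G)\;\le\;\leak_\rho(G)\;\le\;\rho\,\tau(G).$$
For an arbitrary graph $G$ on $n$ vertices, $c\rho\,w(G)^2\le\leak_\rho(G)\le 9\rho\,n\,w(G)$.
\end{thm}

In particular, a dependency graph improves the general bound $\rho n^2$ by more than a constant factor exactly when its treewidth is $o(n)$. In the following examples our proof also removes the factor $\log(2+1/\rho)$.

\begin{cor}\label{cor:examples}
For $\rho\ge n^{-1/2}$, the leakage of graphs on $n$ vertices is as follows.
\begin{center}
\begin{tabular}{ll}
any forest & $\Theta(\rho n)$\\
the square grid, or the worst planar graph & $\Theta(\rho n\log n)$\\
the $d$-dimensional grid, for fixed $d\ge3$ & $\Theta(\rho n^{2-2/d})$\\
a $3$-regular expander & $\Theta(\rho n^2)$
\end{tabular}
\end{center}
\end{cor}

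The lower bound has three steps. First, in any subgraph of treewidth about $k$, we use secret sharing to store a secret that cannot be changed without changing $k$ records. Second, we release $\Omega(\rho k^2)$ nats of that secret. A record may take part in one secret at every dyadic scale $k$, so ordinary composition would cost a factor of $\log n$. We avoid this with a mechanism that spends its privacy budget mostly at R\'enyi orders $\alpha\approx k$. Third, we prove that a sparse graph with room for few such secrets has a cheap tree decomposition.

\subsubsection{Short Records}

The construction just described uses very long records. Quantum error-correcting codes show that bounded degree is of no help even when the records are short.

\begin{thm}\label{thm:short}
For infinitely many $n$ there is a graph $G$ on $[n]$ of maximum degree at most $C$ with the following property. For every $\ell\ge1$ and $\rho\in(0,1]$, there are a $G$-dependent $X\in(\{0,1\}^\ell)^n$ and a $\rho$-zCDP mechanism $M$ such that
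$$I(X;M(X))\ge c\min\{\ell n,\rho n^2\}.$$
\end{thm}

By \eqref{eqn:BS}, no distribution on $\ell$-bit records leaks more than $\min\{\ell n,\rho n^2\}$.

\subsubsection{Limited Independence}

Another standard way to weaken independence is to require it only of subsets of a given size. Each unit of independence that is given up turns out to cost about $\rho n$ nats.

\begin{thm}\label{thm:kwise}
If every $n-r$ records of $X$ are independent and $M$ is $\rho$-zCDP, then $I(X;M(X))\le9\rho n(r+1)$. Conversely, if $\rho\le1$ and $C/\rho\le r\le n/2$, then some such $X$ and $M$ have $I(X;M(X))\ge c\rho nr$.
\end{thm}

\subsubsection{Concentration of Measure}

The same arguments give a statement that does not involve privacy. A function has \emph{sensitivity $1$} if changing one record changes its value by at most $1$.

\begin{prop}\label{prop:conc}
If $X$ is $G$-dependent and $f:\X^n\to\mathbb{R}$ has sensitivity $1$, then
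$$\pr{f(X)\ge\ex{f(X)}+a}\le e^{-2a^2/\tau(G)}\qquad\text{for all }a>0.$$
On the other hand, for every $G$ there are such $X$ and $f$ with $f(X)$ uniform on $\{0,w(G)\}$.
\end{prop}

So on graphs of degree three, a function of sensitivity $1$ can have standard deviation $\Omega(n)$. For sums of bounded functions of single records, Janson \cite{Janson04} proved subgaussian tails at scale $O(\sqrt n)$ on such graphs.

\subsection{Related Work}

The closest information bound is the block case of \eqref{eqn:BS}, which is \cite[Theorem 6.3]{BS16}. McGregor et al.~\cite{MMPRTV10} treat pure differential privacy, and De \cite{De12} shows that approximate differential privacy admits no comparable general bound. Other work on correlated data, such as \cite{CY16,WXH17}, measures the information revealed about a single record, whereas we consider the whole dataset. Inequalities of the form of our Lemma \ref{lem:factor} are known as block factorizations of entropy. They have been proved for spin systems under mixing conditions \cite{CP21}, which are different from our hypothesis.

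Zhang, Liu, Wang, and Wang \cite{ZLWW19} prove the tail bound of Proposition \ref{prop:conc} with their \emph{forest complexity} in place of $\tau(G)$. That parameter is the cost of a special kind of tree decomposition, so it is at least $\tau(G)$. For the square grid they bound it by $O(n^{3/2})$, while $\tau=\Theta(n\log n)$. Our upper bounds adapt their idea of exposing the variables from the leaves of a tree towards its root. We know of no earlier matching lower bounds.

Our lower bounds use the duality between treewidth and brambles \cite{ST93} and the standard secret sharing scheme for a general access structure \cite{BL88}. The mechanisms are variants of the exponential mechanism \cite{MT07}, analysed order by order as in \cite{Mironov17}. Section \ref{sec:packing} applies, at every scale, the bag-marking technique developed for protrusion decompositions \cite{FLMS12,KLPRRSS16}. Well-separated clusters in quantum codes were used to prove circuit lower bounds in \cite{EH17,ABN23}, and Baspin and Krishna \cite{BK22} relate the distance of a quantum code to treewidth.

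\subsection{Further Work}

We do not determine $\leak_\rho(G)$ up to constants for every dense graph. Section \ref{sec:kwise} shows that this requires lower bounds beyond those of Section \ref{sec:lower}. We also do not know whether the factor $\log(2+1/\rho)$ in Theorem \ref{thm:main} is needed. For instance, on the square grid with $\rho=1/n$, our bounds place the leakage between $\Omega(1)$ and $O(\log n)$.

\section{R\'enyi Divergence}

We use the following facts from \cite{BS16}. R\'enyi divergence is nondecreasing in its order and additive over independent outputs. Adding $\mathcal{N}(0,1/2\rho)$ to a function of sensitivity $1$ is $\rho$-zCDP. By monotonicity, to prove $\rho$-zCDP it suffices to show that $\mathrm{D}_{1+\lambda}\le\rho\lambda$ for all $\lambda\ge1$.

We also use Fano's inequality: if $\sigma$ is uniform on $q$ values, then
\begin{equation}\label{eqn:fano}
I(\sigma;Y)\ge\pr{Y=\sigma}\log q-\log2.
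\end{equation}

Two of our mechanisms assign explicit probabilities to the useful outputs and put the remaining mass on a symbol $\bot$. The next lemma accounts for that symbol.

\begin{lem}\label{lem:bot}
For each $x\in\X^n$, let $p_x$ be a positive function on a finite set $\Y$ with total mass at most $1/2$. Let $M(x)$ equal $y$ with probability $p_x(y)$, and $\bot$ otherwise. Fix $\lambda\ge1$ and put $F(z)=z^2e^{\lambda z}$. Suppose that all neighbouring $x,x'$ satisfy
$$\sum_{y\in\Y}p_x(y)F(z_y)\le\Phi,\qquad\text{where } z_y=\max\left\{0,\log\frac{p_x(y)}{p_{x'}(y)}\right\}.$$
Then $\lambda\dr{1+\lambda}{M(x)}{M(x')}\le\log(1+4\lambda^2\Phi)$ for all neighbouring $x,x'$. If also $z_y\le\varepsilon$ always holds, then $\dr{\infty}{M(x)}{M(x')}\le\varepsilon$.
\end{lem}

\begin{proof}
Let $P,P'$ be the laws of $M(x),M(x')$, and let $L_y=\log(P(y)/P'(y))$ for $y\in\Y\cup\{\bot\}$. Define
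$$g(z)=(e^{\lambda z}-1-\lambda z)+\lambda(e^{-z}-1+z).$$
Taylor's theorem gives $g(z)\le\lambda^2z^2e^{\lambda z}$ for $z\ge0$, and $g(z)\le\lambda^2z^2e^{-z}$ for $z<0$. Since $\sum_yP(y)e^{-L_y}=1$,
$$e^{\lambda\dr{1+\lambda}{P}{P'}}-1=\sum_yP(y)g(L_y)\le\lambda^2\sum_y\max\{P(y),P'(y)\}\,F(|L_y|).$$
By the hypothesis for $(x,x')$ and for $(x',x)$, the terms with $y\ne\bot$ contribute at most $2\Phi$ to the last sum.

The term for $\bot$ is symmetric in $x$ and $x'$, so assume that $p_x$ has the larger mass. Both $P(\bot)$ and $P'(\bot)$ are at least $1/2$, whence
$$|L_\bot|\le2\sum_{y\in\Y}\big(p_x(y)-p_{x'}(y)\big)\le\sum_{y\in\Y}2p_x(y)z_y.$$
The weights $2p_x(y)$ sum to at most $1$, which proves the last claim of the lemma. Also $F$ is increasing and convex on $[0,\infty)$ with $F(0)=0$. So Jensen's inequality gives $F(|L_\bot|)\le2\Phi$, which proves the first claim.
\end{proof}

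\section{Upper Bounds}\label{sec:upper}

Fix a rooted tree decomposition of $G$. Number its nodes $1,\dots,m$ so that children come before their parents. The \emph{top} of a vertex is the node closest to the root whose bag contains it. Let $S_t$ be the set of vertices whose top is $t$, and let $D_t$ be the set of vertices whose top is a proper descendant of $t$. Put $P_t=S_1\cup\dots\cup S_{t-1}$. The sets $S_t$ partition $[n]$, and $S_t\subseteq B_t$.

\begin{lem}\label{lem:indep}
We have $N(D_t\cup S_t)\subseteq B_t$ and $D_t\subseteq P_t\subseteq[n]\setminus B_t$. If $X$ is $G$-dependent, then $X_{S_t}$ and $X_{-B_t}$ are conditionally independent given $X_{P_t}$.
\end{lem}

\begin{proof}
A vertex of $D_t\cup S_t$ appears only in the subtree rooted at $t$. Each of its neighbours therefore appears in that subtree, and so lies in $D_t$ or in $B_t$. The top of a vertex of $B_t$ is $t$ or an ancestor of $t$, so $B_t\cap P_t=\emptyset$. The numbering gives $D_t\subseteq P_t$.

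Let $O=[n]\setminus(D_t\cup B_t)$. No edge joins $D_t\cup S_t$ to $O$, so $X_{D_t\cup S_t}$ is independent of $X_O$. Thus the conditional law of $X_{S_t}$ given $X_{-B_t}=(X_{D_t},X_O)$ is a function of $X_{D_t}$, and hence of $X_{P_t}$.
\end{proof}

\begin{lem}\label{lem:factor}
If $X$ is $G$-dependent and $Y$ is any random variable, then
$$I(X;Y)\le\sum_t I(X_{B_t};Y\mid X_{-B_t}).$$
\end{lem}

\begin{proof}
The chain rule gives $I(X;Y)=\sum_tI(X_{S_t};Y\mid X_{P_t})$. By Lemma \ref{lem:indep},
\begin{align*}
I(X_{S_t};Y\mid X_{P_t})&\le I(X_{S_t};Y,X_{-B_t}\mid X_{P_t})\\
&=I(X_{S_t};Y\mid X_{-B_t})\le I(X_{B_t};Y\mid X_{-B_t}).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Once $X_{-B_t}$ is fixed, $M$ is a $\rho$-zCDP mechanism on $|B_t|$ records. The first case of \eqref{eqn:BS}, which is \cite[Proposition 6.1]{BS16}, bounds the corresponding term of Lemma \ref{lem:factor} by $\rho|B_t|^2$.
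\end{proof}

\begin{proof}[Proof of the tail bound in Proposition \ref{prop:conc}]
Consider the Doob martingale of $f(X)$ that reveals $X_{S_1},X_{S_2},\dots$ in turn. Fix $X_{P_t}$ and two possible values of $X_{S_t}$. By Lemma \ref{lem:indep}, the two conditional laws of $X$ can be coupled to agree outside $B_t$. So, given the past, the $t$-th increment lies in an interval of length $|B_t|$. The Azuma--Hoeffding inequality gives the result.
\end{proof}

Finally, we compare the two graph parameters.

\begin{lem}\label{lem:nw}
If $G$ has $n$ vertices and $w(G)\le w$, then $\tau(G)\le9nw$.
\end{lem}

\begin{proof}
We induct on $n$. If $n\le w$, use a single bag. Otherwise take a rooted decomposition with bags of size at most $w$. By duplicating bags and inserting subsets of bags, we may assume that each node has at most two children and that $|S_t|\le1$.

Choose a lowest node $t$ for which $U=D_t\cup S_t$ has at least $w$ vertices. Then $|U|<2w$. Form $G'$ by deleting $U$ and making $B_t\setminus U$ a clique. Restricting the bags shows that $w(G')\le w$, so $\tau(G')\le9(n-|U|)w$. In any tree decomposition, each clique lies in some bag. Attach the new bag $U\cup B_t$ to a bag containing $B_t\setminus U$. Since $N(U)\subseteq B_t$, the result is a decomposition of $G$. The added cost is at most $(3w)^2\le9|U|w$.
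\end{proof}

\section{Releasing a Well-Separated Secret}\label{sec:release}

Let $\dist$ denote Hamming distance between datasets.

\begin{defn}[Secret]
A random dataset $X$ \emph{carries a $(q,k)$-secret} if there are sets $A_1,\dots,A_q\subseteq\X^n$, at pairwise distance at least $k$, such that $\pr{X\in A_s}=1/q$ for each $s$. The \emph{secret} is the index $\sigma$ with $X\in A_\sigma$.
\end{defn}

We always take $q$ to be a power of two, so that $q$ can be lowered by merging sets. For a single bit, the Gaussian mechanism is enough.

\begin{lem}\label{lem:bit}
If $X$ carries a $(2,k)$-secret, then some $f$ of sensitivity $1$ has $f(X)$ uniform on $\{0,k\}$, and some $\rho$-zCDP mechanism has $I(X;M(X))\ge c\min\{1,\rho k^2\}$.
\end{lem}

\begin{proof}
Let $f(x)=\min\{\dist(x,A_1),k\}$ and $M(x)=f(x)+\mathcal{N}(0,1/2\rho)$. The output laws for the two values of the secret are at total variation distance $\delta\ge c\min\{1,k\sqrt\rho\}$. Each is at distance $\delta/2$ from their average, so Pinsker's inequality gives $I(\sigma;M(X))\ge\delta^2/2$.
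\end{proof}

For longer secrets, we let the probability of an answer decay with the \emph{cube} of its distance from the input. A square would also release $\Omega(\rho k^2)$ nats, but its privacy cost would be spread over all orders up to $k$. The cube moves the cost to orders near $k$.

\begin{lem}\label{lem:cubic}
Suppose $X$ carries a $(q,k)$-secret, and $h=\log q$ satisfies $6\le h\le k^2/8$. Then there is a mechanism $M$ with $I(X;M(X))\ge h/8$ such that, for all neighbouring $x,x'$ and all $\lambda\ge1$,
\begin{equation}\label{eqn:curve}
\dr{1+\lambda}{M(x)}{M(x')}\le C\cdot\frac{h}{k^2}\cdot\lambda\cdot\left(h^{-1/3}+\min\left\{\frac\lambda k,\frac k\lambda\right\}\right).
\end{equation}
\end{lem}

\begin{proof}
Let $\gamma=2h^{1/3}/k$, and note that $\gamma\le1$. For $s\in[q]$, define
$$d_s(x)=\min\{\dist(x,A_s),k/2\}\qquad\text{and}\qquad p_x(s)=\tfrac14\,e^{-(\gamma d_s(x))^3}.$$
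At most one $s$ has $d_s(x)<k/2$, and every other $s$ has $p_x(s)=1/(4q)$. So $p_x$ has mass at most $1/2$. Let $M$ be as in Lemma \ref{lem:bot}. Then $\pr{M(X)=\sigma}=1/4$, and \eqref{eqn:fano} gives $I(X;M(X))\ge h/4-\log2\ge h/8$.

Fix neighbouring $x,x'$. In the notation of Lemma \ref{lem:bot}, $z_s>0$ requires $d_s(x)<k/2$, so it holds for at most one $s$. For that $s$, put $u=\gamma d_s(x)$. Then
$$z_s\le(u+\gamma)^3-u^3\le6\gamma(u^2+1).$$
Write $a=\lambda\gamma$. Using $6au^2\le u^3/2+128a^3$, we get
$$p_x(s)F(z_s)\le9\gamma^2(u^2+1)^2e^{-u^3+6a(u^2+1)}\le C\gamma^2e^{6a+128a^3}.$$
Lemma \ref{lem:bot} now yields
$$\lambda\dr{1+\lambda}{M(x)}{M(x')}\le\log\left(1+Ca^2e^{6a+128a^3}\right)\le C(a^2+a^3),$$
where the last step treats $a\le1$ and $a>1$ separately. Since $\gamma^2=4h^{2/3}/k^2$ and $\gamma^3=8h/k^3$, this is \eqref{eqn:curve} for $\lambda\le k$.

The function $d\mapsto(\gamma d)^3$ has slope at most $6h/k$ on $[0,k/2]$. By the last claim of Lemma \ref{lem:bot}, the divergence of every order is at most $6h/k$. This gives \eqref{eqn:curve} for $\lambda>k$.
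\end{proof}

\begin{cor}\label{cor:single}
If $X$ carries a $(2^m,k)$-secret with $m\ge1$, and $\rho\le1$, then some $\rho$-zCDP mechanism has $I(X;M(X))\ge c\min\{m,\rho k^2\}$.
\end{cor}

\begin{proof}
Let $\eta=c_0\rho$ for a small constant $c_0\le1/8$, and let $h_0=\min\{m\log2,\eta k^2\}$. If $h_0<7$, use Lemma \ref{lem:bit}. Otherwise use Lemma \ref{lem:cubic}, with $q$ the largest power of two such that $\log q\le h_0$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Secrets from Brambles}

Two vertex sets \emph{touch} if they intersect or are joined by an edge. A \emph{bramble} is a family of nonempty connected vertex sets that pairwise touch. Its \emph{order} is the least size of a vertex set that meets all of its members.

\begin{thm}[Seymour and Thomas \cite{ST93}]
The largest order of a bramble in a graph $H$ equals $w(H)$.
\end{thm}

The two conditions defining a bramble are what we need in order to share a secret without creating long-range dependence.

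\begin{lem}\label{lem:bramble}
If $w(H)\ge k$, then for every $q$ some $H$-dependent dataset carries a $(q,k)$-secret.
\end{lem}

\begin{proof}
Take a bramble $\mathcal{B}$ of order at least $k$, and draw $\sigma\in\mathbb{Z}_q$ uniformly. Given $\sigma$, independently for each $B\in\mathcal{B}$, draw uniform shares $(x_{v,B})_{v\in B}$ in $\mathbb{Z}_q$ subject to
\begin{equation}\label{eqn:shares}
\sum_{v\in B}x_{v,B}=\sigma.
\end{equation}
Set $x_{v,B}=0$ for $v\notin B$. The record of $v$ is $X_v=(x_{v,B})_{B\in\mathcal{B}}\in\mathbb{Z}_q^{\mathcal{B}}$.

Let $A_s$ be the set of datasets in which all the sums in \eqref{eqn:shares} equal $s$. If $s\ne s'$, then a dataset in $A_s$ and a dataset in $A_{s'}$ differ somewhere in every $B\in\mathcal{B}$. Hence they differ in at least $k$ records.

Now let $U,U'$ be disjoint with no edge between them. A member of $\mathcal{B}$ contained in $U\cup U'$ is connected, so it lies within $U$ or within $U'$. Any two members touch, so all such members lie on the same side, say $U$. Therefore every $B\in\mathcal{B}$ that meets $U'$ has a vertex outside $U\cup U'$. Given $\sigma$, the shares of such a $B$ on $U\cup U'$ are independent and uniform. It follows that the conditional law of $X_{U'}$ given $(\sigma,X_U)$ is a fixed distribution. In particular, $X_{U'}$ is independent of $X_U$.
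\end{proof}

Together with Lemma \ref{lem:bit}, this completes the proof of Proposition \ref{prop:conc}.

\subsection{Combining the Scales}

In this subsection and in Section \ref{sec:packing}, $k$ ranges over $1,2,4,\dots$. Let $N_k$ be the largest number of disjoint vertex sets $U$ with $w(G[U])\ge k$, and define
$$\nu(G)=\sum_kk^2N_k.$$
Sets counted at different scales may overlap.

\begin{prop}\label{prop:lower}
For every graph $G$ and every $\rho\in(0,1]$,
$$\leak_\rho(G)\ge c\rho\max_kk^2N_k\qquad\text{and}\qquad\leak_\rho(G)\ge c\rho\sum_{k\ge C/\sqrt\rho}k^2N_k.$$
For $\rho\ge1$, we have $\leak_\rho(G)\ge\frac\rho2\leak_1(G)$. Consequently, for every $\rho>0$,
$$\leak_\rho(G)\ge\frac{c\rho\,\nu(G)}{\log(2+1/\rho)}.$$
\end{prop}

\begin{proof}
All the constructions have the same form. We choose some vertex sets $U$, and draw a $G[U]$-dependent dataset on each of them independently. The record of $v$ is the list of its entries in these datasets, padded by a constant entry for each $U$ that omits $v$. The combined dataset is $G$-dependent. We then run one mechanism for each $U$, independently, on the entries belonging to $U$. The mutual informations add up. When record $v$ changes, the R\'enyi divergences add up over the sets $U$ that contain $v$.

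For the first bound, fix $k$ and take $N_k$ disjoint sets with $w(G[U])\ge k$. Apply Lemma \ref{lem:bramble} and Corollary \ref{cor:single} to each, with $m\ge\rho k^2$. Every record affects at most one mechanism, and every mechanism reveals $c\rho k^2$ nats.

For the second bound, let $\eta=c_0\rho$ for a small constant $c_0\le1/8$, and use every scale $k$ with $\eta k^2\ge7$. Let $q_k$ be the largest power of two with $h_k=\log q_k\le\eta k^2$. Then $h_k\ge\max\{6,\eta k^2/2\}$. On each of the $N_k$ sets of scale $k$, place a $(q_k,k)$-secret and run the mechanism of Lemma \ref{lem:cubic}. The information revealed is at least $\frac{\eta}{16}\sum_kk^2N_k$, summed over these scales. Each record lies in at most one set per scale, so the total divergence of order $1+\lambda$ is at most
$$C\eta\lambda\sum_{k:\,\eta k^2\ge7}\left(h_k^{-1/3}+\min\left\{\frac\lambda k,\frac k\lambda\right\}\right).$$
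The sum is dominated by geometric series, and is bounded by a universal constant for all $\lambda\ge1$. So the combined mechanism is $\rho$-zCDP if $c_0$ is small enough.

For $\rho\ge1$, take $\lfloor\rho\rfloor$ independent copies of a construction for $\rho=1$. The final claim follows because, for $\rho\le1$, only $O(\log(2+1/\rho))$ scales lie below $C/\sqrt\rho$, and the first bound applies to each of them.
\end{proof}

\subsection{Secrets from Quantum Codes}

We use the existence of asymptotically good quantum LDPC codes, in the following form.

\begin{thm}[Panteleev and Kalachev \cite{PK22}]\label{thm:PK}
There is a constant $\delta>0$ such that, for infinitely many $n$, there are matrices $H_1,H_2$ over $\mathbb{F}_2$ with $n$ columns, with $O(1)$ ones in each row and column, and with $H_1H_2^{\top}=0$, whose kernels $K_i$ and row spaces $R_i$ satisfy the following. The quotient $K_1/R_2$ has dimension at least $\delta n$, and every vector in $K_1\setminus R_2$ or $K_2\setminus R_1$ has weight at least $\delta n$.
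\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:short}]
Join two vertices if some row of $H_2$ contains both. Add the edges of a constant-degree expander that has an edge between any two disjoint sets of size at least $\delta n$. The resulting graph $G$ has bounded degree.

Let $W$ be uniform on $K_1$. We claim that $W$ is $G$-dependent. Let $U,U'$ be disjoint with no edge between them, and let $a,b\in\mathbb{F}_2^n$ be supported on $U,U'$ respectively. For any vector $v$, the expectation $\ex{(-1)^{\langle v,W\rangle}}$ is $1$ if $v\in R_1$ and $0$ otherwise. Thus the joint characteristic function of $W_U$ and $W_{U'}$ factors, provided that $a+b\in R_1$ implies $a,b\in R_1$.

Suppose that $a+b\in R_1\subseteq K_2$. No row of $H_2$ meets both $U$ and $U'$, so $a,b\in K_2$. One of the two sets, say $U$, has size less than $\delta n$. Theorem \ref{thm:PK} then forces $a\in R_1$, and hence $b\in R_1$. This proves the claim.

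Let record $i$ consist of the $i$-th bits of $\ell$ independent copies of $W$. The cosets of these copies modulo $R_2$ form a $(2^m,\lceil\delta n\rceil)$-secret with $m\ge\delta\ell n$. Now apply Corollary \ref{cor:single}.
\end{proof}

\section{Obtaining Tree Decompositions from Packings}\label{sec:packing}

It remains to connect the packing parameter $\nu$ with the covering parameter $\tau$.

\begin{thm}\label{thm:packing}
If $G$ is $\kappa$-sparse, then $\tau(G)\le C\kappa^2\,\nu(G)$.
\end{thm}

We build the decomposition from large scales to small ones. Each step halves the bounds on the treewidth and on the boundary of the pieces that remain.

\begin{proof}
For each scale $k$ we construct a vertex set $Z_k$ and a tree decomposition of $G[Z_k]$, such that every component $Q$ of $G-Z_k$ satisfies
\begin{equation}\label{eqn:inv}
w(G[Q])<k,\qquad|N(Q)|\le20\kappa k,\qquad N(Q)\text{ is contained in a bag}.
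\end{equation}
We start at a power of two $K>n$, with $Z_K=\emptyset$ and one empty bag. At $k=1$ no component can remain, so we end with a decomposition of $G$. We now describe the step from $2k$ to $k$.

\emph{Heavy sets.} Call a connected set $U$ outside $Z_{2k}$ \emph{heavy} if $w(G[U])\ge k$ or $|N(U)\cap Z_{2k}|\ge16\kappa k$. If there are $b$ disjoint sets of the second kind, then sparsity gives $16\kappa kb\le\kappa(|Z_{2k}|+b)$. So any family of disjoint heavy sets has size at most
$$p_k=N_k+\frac{|Z_{2k}|}{15k}.$$

\emph{Marking.} For each component $Q$ of $G-Z_{2k}$, fix a rooted tree decomposition $T_Q$ of $G[Q]$ with bags $B_t$ of size less than $2k$. The bags meeting a given heavy subset of $Q$ form a subtree of $T_Q$. Repeatedly choose a remaining subtree whose highest node is deepest, mark that node, and discard all the subtrees containing it. The chosen subtrees are pairwise disjoint, and hence so are their heavy sets. Thus at most $p_k$ nodes are marked over all $Q$, and every heavy set meets a marked bag.

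Next, close the marked set in each $T_Q$ under lowest common ancestors. This at most doubles its size. For a marked node $t$, let $t^+$ be its nearest marked proper ancestor, with $t^+=t$ for the unique highest marked node. If $T_Q$ has a marked node, the closure has the following effect.
\begin{itemize}
\item[$(*)$] For each component of unmarked nodes in $T_Q$, there is a marked $t$ such that all marked neighbours of the component lie in $\{t,t^+\}$.
\end{itemize}
Indeed, the component has at most one neighbour above it, and two neighbours below it would have their lowest common ancestor inside it.

\emph{The new bags.} Let $Z_k$ be the union of $Z_{2k}$ and all marked bags. For each marked node $t$ of $T_Q$, create the bag
$$B'_t=N(Q)\cup B_t\cup B_{t^+},\qquad\text{so that}\quad|B'_t|\le40\kappa k+4k\le44\kappa k.$$
Make $B'_t$ a child of $B'_{t^+}$ if $t^+\ne t$. Attach the highest new bag to an old bag containing $N(Q)$.

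We check that this is a tree decomposition of $G[Z_k]$. A vertex of $N(Q)$ lies in that old bag and in all the new bags for $Q$, so its bags remain connected. For $v\in Q\cap Z_k$, the marked nodes $t$ with $v\in B_t$ are connected in the new tree, by closure under lowest common ancestors. Every other new bag containing $v$ is a child of one of these. Edges between $Q\cap Z_k$ and $Z_{2k}$ are covered because every new bag for $Q$ contains $N(Q)$. An edge inside $Q\cap Z_k$ lies in some bag of $T_Q$. If that bag is marked, the edge is covered. Otherwise, both endpoints also occur in marked bags, so by $(*)$ they both lie in one set $B_t\cup B_{t^+}$.

Now let $Q'\subseteq Q$ be a component of $G-Z_k$. It meets no marked bag, so it is not heavy. If $T_Q$ has no marked node, then $Q'=Q$ and \eqref{eqn:inv} follows. Otherwise the bags meeting $Q'$ lie in a single component of unmarked nodes. By $(*)$, $N(Q')\cap Q\subseteq B_t\cup B_{t^+}$ for some marked $t$. Hence $N(Q')\subseteq B'_t$ and $|N(Q')|\le16\kappa k+4k$. Again \eqref{eqn:inv} holds.

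\emph{The cost.} At most $2p_k$ bags are marked at scale $k$, so
$$|Z_k|\le|Z_{2k}|+4kp_k=\tfrac{19}{15}|Z_{2k}|+4kN_k.$$
Let $\Sigma=\sum_{k<K}k|Z_k|$. Since $Z_K=\emptyset$, we have $\sum_{k<K}k|Z_{2k}|\le\Sigma/2$. Multiplying the last display by $k$ and summing gives $\Sigma\le\frac{19}{30}\Sigma+4\nu(G)$, so $\Sigma\le11\nu(G)$. Therefore $\sum_{k<K}k^2p_k\le\nu(G)+\Sigma/30\le2\nu(G)$, and
\[\tau(G)\le\sum_{k<K}2p_k(44\kappa k)^2\le4\cdot44^2\,\kappa^2\,\nu(G).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The bounds for $\kappa$-sparse graphs follow from Theorem \ref{thm:upper}, Proposition \ref{prop:lower}, and Theorem \ref{thm:packing}. For an arbitrary graph, Theorem \ref{thm:upper} and Lemma \ref{lem:nw} give the upper bound. The lower bound follows from Proposition \ref{prop:lower}, since $N_k\ge1$ for the largest power of two $k\le w(G)$.
\end{proof}

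\begin{proof}[Proof of Corollary \ref{cor:examples}]
A forest has $w\le2$ and $N_1=n$. An expander has $w=\Omega(n)$. These two cases follow from Theorem \ref{thm:main} and Proposition \ref{prop:lower}.

For the others we use standard treewidth estimates. By the separator theorems of \cite{LT79,MTTV97}, a planar graph on $m$ vertices has $w=O(\sqrt m)$, and an $m$-vertex subgraph of the $d$-dimensional grid has $w=O(m^{1-1/d})$. Hence $N_k=O(n/k^{d/(d-1)})$, with $d=2$ in the planar case, and $N_k=0$ unless $k=O(n^{1-1/d})$. Conversely, a grid of side $\ell$ has $w=\Omega(\ell^{d-1})$. Tiling the grid by subgrids therefore gives $N_k=\Omega(n/k^{d/(d-1)})$ for all $k$ up to a constant multiple of $n^{1-1/d}$.

For $d\ge3$, the terms $k^2N_k$ grow geometrically up to $\Theta(n^{2-2/d})$. For $d=2$, they are $O(n)$, and on the grid $\Omega(\log n)$ of the scales $k\ge Cn^{1/4}$ contribute $\Omega(n)$ each. The upper bounds now follow from Theorems \ref{thm:upper} and \ref{thm:packing}, and the lower bounds from Proposition \ref{prop:lower}.
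\end{proof}

\section{Limited Independence}\label{sec:kwise}

Let $G_r$ be the graph in which $r$ vertices are adjacent to all others and there are no further edges. If every $n-r$ records of $X$ are independent, then $X$ is $G_r$-dependent. Since $w(G_r)\le r+1$, Theorem \ref{thm:main} gives the upper bound of Theorem \ref{thm:kwise}.

A subgraph of $G_r$ with $w\ge k$ uses at least $k-1$ of the $r$ special vertices, so $\nu(G_r)=O(n+r^2)$. The matching lower bound thus needs a different mechanism. We run randomized response with parameter $\varepsilon\approx\rho r$ on a codeword. Near the code, decoding removes the influence of any one record. Far from the code, the mechanism answers so rarely that a privacy loss of $\varepsilon$ is affordable.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:kwise}]
Let $\eta=c_0\rho$ for a small constant $c_0\le1$. Let $q$ be the largest power of two such that $\varepsilon=\log(q+1)$ is at most $\eta r/4$. As $r\ge C/\rho$, we have $\frac12\log q-\log2\ge c\rho r$.

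Let $\X$ be a field of characteristic two with at least $\max\{n,q\}$ elements, and let $\pi:\X\to[q]$ have fibres of equal size. Let $X$ be uniform on a Reed--Solomon code $\mathcal{C}\subseteq\X^n$ of dimension $n-r$. Every $n-r$ records are independent and uniform, and $\mathcal{C}$ has minimum distance $r+1$.

Let $R_x$ be the distribution on $[q]^n$ whose coordinates are independent, with the $i$-th set to $\pi(x_i)$ with probability $1/2$ and drawn uniformly otherwise. Then $R_x(y)\le e^{\varepsilon\,\dist(x,x')}R_{x'}(y)$ for all $x,x',y$. Define
\begin{equation}\label{eqn:rs}
p_x(y)=\frac14\max\left\{e^{-\eta(r/4)^2}R_x(y),\ \max_{v\in\mathcal{C}}e^{-\eta\,\dist(x,v)^2}R_v(y)\right\}.
\end{equation}
A codeword $v$ at distance $t\ge r/2$ from $x$ never attains the maximum, because $\varepsilon\le\eta t/2$ gives
$$e^{-\eta t^2}R_v(y)\le e^{-\eta t^2/2}R_x(y)\le e^{-\eta r^2/8}R_x(y).$$
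At most one codeword is closer than $r/2$. So for each $x$, at most two terms of \eqref{eqn:rs} matter, and $p_x$ has mass at most $1/2$. Let $M$ be as in Lemma \ref{lem:bot}.

Each of these terms is a probability distribution multiplied by $e^{-\eta t^2}$, where $t=r/4$ or $t=\dist(x,v)$. Replacing $x$ by a neighbour lowers the logarithm of the term by at most $\eta(2t+1)$. For the first term, this holds because $\varepsilon\le\eta t$. Hence $z_y\le\eta(2t+1)$ wherever that term attains the maximum. Put $u=t\sqrt\eta$ and $a=\lambda\sqrt\eta$. Using $2au\le u^2/2+2a^2$, we get
$$\sum_yp_x(y)F(z_y)\le\frac\eta2\,\sup_{u\ge0}\,(2u+1)^2e^{-u^2+a(2u+1)}\le C\eta\,e^{a+2a^2}.$$
By Lemma \ref{lem:bot},
$$\lambda\dr{1+\lambda}{M(x)}{M(x')}\le\log\left(1+Ca^2e^{a+2a^2}\right)\le Ca^2=C\eta\lambda^2.$$
So $M$ is $\rho$-zCDP if $c_0$ is small enough.

For $x\in\mathcal{C}$ we have $p_x=R_x/4$. Thus $M(X)$ is a sample from $R_X$ on an event of probability $1/4$ that is independent of $X$, and is $\bot$ otherwise. Applying \eqref{eqn:fano} to $n-r$ independent coordinates gives
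\[I(X;M(X))\ge\frac{n-r}{4}\left(\frac12\log q-\log2\right)\ge c\rho nr.\qedhere\]
\end{proof}

\addcontentsline{toc}{section}{References}
\begin{thebibliography}{MMPRTV10}
\small

\bibitem[ABN23]{ABN23} A.~Anshu, N.~P.~Breuckmann, and C.~Nirkhe. NLTS Hamiltonians from good quantum codes. In \emph{STOC}, 2023.

\bibitem[BF05]{BF05} H.~L.~Bodlaender and F.~V.~Fomin. Tree decompositions with small cost. \emph{Discrete Applied Mathematics}, 145, 2005.

\bibitem[BK22]{BK22} N.~Baspin and A.~Krishna. Connectivity constrains quantum codes. \emph{Quantum}, 6, 2022.

\bibitem[BL88]{BL88} J.~Benaloh and J.~Leichter. Generalized secret sharing and monotone functions. In \emph{CRYPTO}, 1988.

\bibitem[BS16]{BS16} M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. arXiv:1605.02065, 2016.

\bibitem[CP21]{CP21} P.~Caputo and D.~Parisi. Block factorization of the relative entropy via spatial mixing. \emph{Communications in Mathematical Physics}, 388, 2021.

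\bibitem[CY16]{CY16} P.~Cuff and L.~Yu. Differential privacy as a mutual information constraint. arXiv:1608.03677, 2016.

\bibitem[De12]{De12} A.~De. Lower bounds in differential privacy. In \emph{TCC}, 2012.

\bibitem[DR16]{DR16} C.~Dwork and G.~N.~Rothblum. Concentrated differential privacy. arXiv:1603.01887, 2016.

\bibitem[EH17]{EH17} L.~Eldar and A.~W.~Harrow. Local Hamiltonians whose ground states are hard to approximate. In \emph{FOCS}, 2017.

\bibitem[FLMS12]{FLMS12} F.~V.~Fomin, D.~Lokshtanov, N.~Misra, and S.~Saurabh. Planar $\mathcal{F}$-deletion: Approximation, kernelization and optimal FPT algorithms. In \emph{FOCS}, 2012.

\bibitem[Jan04]{Janson04} S.~Janson. Large deviations for sums of partly dependent random variables. \emph{Random Structures \& Algorithms}, 24, 2004.

\bibitem[KLP+16]{KLPRRSS16} E.~J.~Kim, A.~Langer, C.~Paul, F.~Reidl, P.~Rossmanith, I.~Sau, and S.~Sikdar. Linear kernels and single-exponential algorithms via protrusion decompositions. \emph{ACM Transactions on Algorithms}, 12, 2016.

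\bibitem[LT79]{LT79} R.~J.~Lipton and R.~E.~Tarjan. A separator theorem for planar graphs. \emph{SIAM Journal on Applied Mathematics}, 36, 1979.

\bibitem[Mad67]{Mader67} W.~Mader. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. \emph{Mathematische Annalen}, 174, 1967.

\bibitem[Mir17]{Mironov17} I.~Mironov. R\'enyi differential privacy. In \emph{CSF}, 2017.

\bibitem[MMP+10]{MMPRTV10} A.~McGregor, I.~Mironov, T.~Pitassi, O.~Reingold, K.~Talwar, and S.~Vadhan. The limits of two-party differential privacy. In \emph{FOCS}, 2010.

\bibitem[MT07]{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[MTTV97]{MTTV97} G.~L.~Miller, S.-H.~Teng, W.~Thurston, and S.~A.~Vavasis. Separators for sphere-packings and nearest neighbor graphs. \emph{Journal of the ACM}, 44, 1997.

\bibitem[PK22]{PK22} P.~Panteleev and G.~Kalachev. Asymptotically good quantum and locally testable classical LDPC codes. In \emph{STOC}, 2022.

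\bibitem[ST93]{ST93} P.~D.~Seymour and R.~Thomas. Graph searching and a min-max theorem for tree-width. \emph{Journal of Combinatorial Theory, Series B}, 58, 1993.

\bibitem[WXH17]{WXH17} G.~Wu, X.~Xia, and Y.~He. Achieving Dalenius' goal of data privacy with practical assumptions. arXiv:1703.07474, 2017.

\bibitem[ZLWW19]{ZLWW19} R.-R.~Zhang, X.~Liu, Y.~Wang, and L.~Wang. McDiarmid-type inequalities for graph-dependent variables and stability bounds. In \emph{NeurIPS}, 2019.

\end{thebibliography}

\end{document}
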